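# Sampling the Posterior of Multi-scale Partitions from a Pilot Estimate, up to Linear Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cholesky whitening of a two-valued matrix gives a prior on recursive partitions that needs no tree. It was proposed to make partition uncertainty computable, but the whitening couples the assignments of all $n$ nodes at all $k$ levels. We prove that the posterior can be sampled once a rough point estimate is available. We assume uniform sign columns and a symmetric data matrix drawn from the model with Gaussian noise. The loadings are known, nonincreasing and within a factor two of each other, and the signal-to-noise ratio is a large constant. Suppose a pilot estimate has small constant relative error in spectral norm, except with probability $o\{1/(nk)\}$. Then a single-flip Markov chain samples the posterior in polynomial time with vanishing total variation error. The depth may be a small constant times $n$, and the posterior has entropy of order $nk$. We construct the pilot from eigenvectors when the loadings are separated, which allows depth $\sqrt n/\log^4 n$, and from an atlas with a small constant error rate at linear depth.

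**keywords:** Birth-and-Death Sampler, Cholesky Whitening, Extensive Rank, Partition Uncertainty.

## 1 Introduction

Factor models describe a noisy matrix through orthonormal directions and their loadings, as in $A=QDQ^{\rm T}+E$. In a multi-scale model, the $j$th column of $Q$ is constant on the cells formed by $j$ successive bi-partitions of the nodes. Xu and Duan (2020) found that this structure arises when a matrix with two values in each column is whitened by its Cholesky factor.

They were motivated by a gap between two tasks. Point estimates of recursive partitions are routinely computed, whereas Markov chains on partition trees get trapped (Chipman et al., 1998). They asked how much the partition can vary under the posterior, and reported good mixing in an example with $n=128$ and $k=30$. They gave no guarantee for the computation.

Existing guarantees do not cover this problem. Zhuo and Gao (2021) prove rapid mixing for community labels, but for a tempered posterior and with enough signal to recover every label. At a constant signal-to-noise ratio, a positive fraction of the labels stays uncertain. In that regime, Montanari and Wu (2023) sample rank-one spiked models in a normalized Wasserstein distance, which does not control the probabilities of individual events. For rank proportional to $n$, Barbier et al. (2024) give numerical evidence that Monte Carlo for binary factors needs an informative initialization.

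In this article, we show that a sufficiently reliable point estimate closes the gap, for the sign model of Section 2 with known loadings and large constant signal. The guarantee is in total variation and holds up to depth proportional to $n$. We know of no earlier guarantee of this kind for a binary factor model of polynomially growing rank at constant signal.

We borrow three ideas.

- Nickl and Wang (2024) replace a continuous posterior by a surrogate that agrees with it near a pilot.
- The identity behind our spectral gap is due to Boudou et al. (2006); see also Kondratiev et al. (2013).
- For quadratic Ising models, a strong field reduces mixing to the norms of small submatrices of the interaction (Bandeira et al., 2026). The case $k=1$ is quadratic, and we claim no priority for it.

The whitened likelihood is not quadratic, and it is singular near rank-deficient assignments. Our contribution is a spectral truncation that controls its interactions at every assignment, even at linear depth. The resulting spectral gap then shows that the truncation has a negligible effect on the posterior.

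## 2 Bayesian Modeling of Multi-scale Partitions at Growing Depth

### 2.1 Model and Pilot Estimate

Let $X$ be uniform on the matrices of rank $k$ in $\{-1,1\}^{n\times k}$. Column $j$ is the bi-partition at level $j$. This is the prior of Xu and Duan with $(a_j,b_j,p_j)$ fixed at $(1,-1,1/2)$. With $\mathcal L$ the lower Cholesky factor, we observe

$$
A=\sqrt n\,Q\Lambda Q^{\rm T}+E,\qquad Q=X\{\mathcal L(X^{\rm T}X)\}^{-\rm T}.
$$

The noise $E$ is symmetric and independent of $X$, with independent entries $\mathrm{No}(0,1)$ above the diagonal and $\mathrm{No}(0,2)$ on it. The matrix $\Lambda=\mathrm{diag}\{\lambda_j\}$ is known. Throughout,

$$
2\theta\ge\lambda_1\ge\dots\ge\lambda_k\ge\theta\ge\theta_0,\qquad \eta=\theta^{-C_0},\qquad k\le\eta^2n, \tag{1}
$$

where $C_0$ and $\theta_0$ are sufficiently large absolute constants. We fix $\theta$ and take $n$ large. Constants $C$ are absolute, constants $c>0$ may depend on $\theta$, and $\|\cdot\|$ is the spectral norm. Probabilities refer to the joint law of $X$ and the data.

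Let $P_j$ project onto the span of the first $j$ columns of $X$. Put $w_j=\lambda_j-\lambda_{j+1}\ge0$, with $\lambda_{k+1}=0$. Then $Q\Lambda Q^{\rm T}=\sum_jw_jP_j$. Writing $a=A/\sqrt n$, the posterior is

$$
\pi(X)\propto e^{\ell(X)},\qquad \ell(X)=\frac n2\sum_{j=1}^kw_j\operatorname{tr}(aP_j). \tag{2}
$$

It is invariant under the group $\mathcal H$ that changes column signs and permutes columns with equal loadings.

A *pilot with failure probability $\varepsilon$* is a statistic $\tilde X\in\mathbb R^{n\times k}$ such that

$$
\Pr\Big(\min_{h\in\mathcal H}\|\tilde X-Xh\|>\eta\sqrt n\Big)\le\varepsilon .
$$

A pilot may misassign a constant fraction of the nodes at every level. Let $X^0=\operatorname{sign}(\tilde X)$, with $\operatorname{sign}(0)=1$. Let $t_j(X)$ count the entries of column $j$ in which $X$ differs from $X^0$.

### 2.2 Truncating the Cholesky Whitening

Fix an odd, smooth, compactly supported function $\phi$ with $\phi(t)=t$ on $[-1,1]$ and $|\phi|\le2$. Put $\rho=\sqrt\eta$ and $\phi_\rho(t)=\rho\,\phi(t/\rho)$. We apply $\phi_\rho$ to the eigenvalues of a symmetric matrix and to the singular values of a rectangular one. Define

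$$
x=X/\sqrt n,\qquad y=\tilde X/\sqrt n,\qquad u=x-y,\qquad \bar u=\phi_\rho(u),
$$

$$
\hat G=x^{\rm T}x-I-u^{\rm T}u+\bar u^{\rm T}\bar u,\qquad
\hat R=x^{\rm T}ax-\Lambda-u^{\rm T}au+\bar u^{\rm T}a\bar u .
$$

This truncates only the parts that are quadratic in $u$. The linear parts are kept because their derivatives are small in sparse directions.

Let $G_j$ and $R_j$ be the leading $j\times j$ blocks of $\phi_\rho(\hat G)$ and $\phi_\rho(\hat R)$, and let $\Lambda_j$ be that of $\Lambda$. Set

$$
F(x)=\frac12\sum_{j=1}^kw_j\operatorname{tr}\{(\Lambda_jG_j-R_j)\,G_j\,(I+G_j)^{-1}\}.
$$

With $s=2\eta^2n$ and $\psi(t)=(t-s)_+^2/(\eta s)$, the *truncated posterior* on $\{-1,1\}^{n\times k}$ is

$$
\nu(X)\propto\exp\Big\{H(X)-\sum_j\psi(t_j)\Big\},\qquad
H(X)=\tfrac12\operatorname{tr}(X^{\rm T}aX\Lambda)+nF(x).
$$

Expanding the inverse in $P_j$, and using $\operatorname{diag}(x^{\rm T}x)=I$, gives

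$$
H(X)=\ell(X)\quad\text{whenever}\quad \|u\|,\ \|x^{\rm T}x-I\|,\ \|x^{\rm T}ax-\Lambda\|\le\rho. \tag{3}
$$

### 2.3 Posterior Approximation and Variability

Call $\alpha=(i,j)$ a site, and write $X^\alpha$ for $X$ with that entry flipped. Let $\bar\nu$ be the law of $Xh$, with $X\sim\nu$ and $h$ uniform on $\mathcal H$.

**Theorem 1.** *Assume (1), and let the pilot have failure probability $\varepsilon$.*

*(i) With probability at least $1-\varepsilon-e^{-cn}$, every function $f$ satisfies*

$$
\operatorname{Var}_\nu f\le2\,\mathbb E_\nu\sum_{\alpha:X_\alpha\ne X^0_\alpha}\{f(X^\alpha)-f(X)\}^2. \tag{4}
$$

*(ii) $\mathbb E\,d_{\rm TV}(\bar\nu,\pi)\le8nk\varepsilon+e^{-cn}$.*

*(iii) If $nk\varepsilon\to0$, the following hold with probability tending to one. The entropy of $\nu$ is at least $e^{-C\theta^2}nk$. At each level, the number of nodes on which two independent draws from $\nu$ disagree has mean in $[e^{-C\theta^2}n,\,3\eta^2n]$ and variance at most $4n$.*

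Parts (ii) and (iii) describe how much the partition varies. Up to the symmetries, two posterior draws differ on a small but non-vanishing fraction of the nodes at any given level, and this fraction fluctuates by $O(n^{-1/2})$.

## 3 Posterior Sampling

Start at $X^0$ and run the following continuous-time chain:

(i) a site that agrees with $X^0$ flips at rate $r_\alpha(X)=\nu(X^\alpha)/\nu(X)$, which we call a birth;

(ii) a site that disagrees with $X^0$ flips at rate one, which we call a death.

Stop at time $nk/\eta$, and multiply by a uniform element of $\mathcal H$. The chain is reversible for $\nu$. The rates need only matrix products, inverses and spectral decompositions, and involve no normalizing constant. We count cost in real arithmetic.

**Theorem 2.** *Assume (1), and let the pilot have failure probability $\varepsilon$. The sampler makes at most $3n^2k^2/\eta$ flips in expectation, each at polynomial cost. The law $\hat\pi$ of its output, given the data, satisfies*

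$$
\mathbb E\,d_{\rm TV}(\hat\pi,\pi)\le9nk\varepsilon+e^{-cn}.
$$

No gap between the loadings is assumed. There is also a converse. A posterior draw and the true $X$ are exchangeable given the data. So if any pilot exists, computable or not, a posterior draw is within $2\eta\sqrt n$ of the truth modulo $\mathcal H$, with probability at least $1-2\varepsilon$.

## 4 Examples: Pilots from Eigenvectors and from an Atlas

When the loadings are separated, the data matrix alone supplies a pilot. Let $\hat U$ hold the $k$ leading eigenvectors of $A$, in order. Let $\tau(t)=\max\{-1,\min(1,2t)\}$ act entrywise.

**Theorem 3.** *Assume (1) and $\lambda_j-\lambda_{j+1}\ge n^{-1/2}\log^4n$ for $j<k$. Then $\tilde X=\tau(\sqrt n\,\hat U)$ is a pilot with failure probability $O(n^{-K})$ for every fixed $K$. Hence $\mathbb E\,d_{\rm TV}(\hat\pi,\pi)=O(n^{-K})$ for every fixed $K$.*

With evenly spaced loadings, this gives a polynomial-time sampler from $A$ alone for all $k\le\theta\sqrt n/\log^4n$.

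In brain network studies, an approximate parcellation is often available beforehand. We model such an atlas by a matrix $Y$, obtained by flipping each entry of $X$ with known probability $q$, independently of everything else.

**Theorem 4.** *Assume (1) and $0<q\le\eta^3$. Take $\tilde X=Y$, multiply all birth rates by $q/(1-q)$, and omit the final randomization. The output has expected total variation distance at most $e^{-cn}$ from the posterior of $X$ given $(A,Y)$.*

This holds at every depth $k\le\eta^2n$, even when all loadings are equal.

## 5 Discussion

Several problems remain open. (i) The constant $\theta_0$ is large, and our argument does not reach the spectral threshold $\theta=1$. (ii) We have not treated unknown loadings, unknown $(a_j,b_j,p_j)$ or the logistic likelihood, and we make no claim about the Hamiltonian sampler of Xu and Duan. (iii) We do not construct a pilot from $A$ alone at linear depth. Theorem 2 shows that, under (1), such a pilot is the only missing ingredient.

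## Appendix

Write $b\lesssim b'$ for $b\le\theta^Cb'$, where $C$ is absolute and does not depend on $C_0$. This notation is used finitely often. We choose $C_0$ so that $\theta^C\rho^{1/2}\le1/10$ for each exponent $C$ that occurs, and then choose $\theta_0$. Put $\delta=\rho^{3/2}$. A set of sites is *sparse* if it has at most $\delta n$ sites in each column. Note that $k\le\rho^4n\le\delta n$.

### Proof of Theorem 1

**Step 1: a regularity event.** Let $X^*=\sqrt n\,x^*$ be the true matrix, and let $Q$ and $P_j$ refer to it in this step. A subscript $N$ selects the rows in $N$. With probability $1-e^{-cn}$:

- $\|x^{*\rm T}x^*-I\|\le C\eta$, $\ \|x^{*\rm T}Ex^*\|\le C\eta\sqrt n$ and $\|E\|\le3\sqrt n$;
- $\|x^*_N\|$, $\ \|(Ex^*)_N\|/\sqrt n$ and $\|E_{NN}\|/\sqrt n$ are at most $C\sqrt{\delta\log(e/\delta)}$ whenever $|N|\le\delta n$;
- each column of $Ex^*$ has at most $\eta^2n$ entries larger than $\theta/4$ in absolute value.

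The first two items are the standard norm bounds for sub-Gaussian matrices (Vershynin, 2018, Chapter 4; Davidson and Szarek, 2001), with a union bound over $N$. For the third, column $j$ is distributed as $g+g_0x_j^*$, with $(g,g_0)$ standard Gaussian, and a binomial tail bound applies.

Let $\Omega$ be the event that these bounds hold and the pilot succeeds. Replacing $X^*$ by $X^*h$, we may assume $\|y-x^*\|\le\eta$. Steps 1–5 take place on $\Omega$.

Let $I_j$ be the $k\times k$ projector on the first $j$ coordinates. The first item gives $\|P_jx^*-x^*I_j\|\le C\eta$. Summing with weights $w_j$, whose total is at most $2\theta$, yields

$$
\|Q\Lambda Q^{\rm T}x^*-x^*\Lambda\|\lesssim\eta,\qquad \|x^{*\rm T}ax^*-\Lambda\|\lesssim\eta. \tag{5}
$$

Also $\|a\|\le3\theta$ and $\|y\|\le2$. Since $\|Q_N\|\le2\|x^*_N\|$, the second item gives

$$
\|y_N\|,\ \|(ay)_N\|,\ \|a_{NN}\|\lesssim\rho^{1/2}\qquad(|N|\le\delta n). \tag{6}
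$$

**Step 2: derivatives of $F$.** A *word* in matrices $V_1,\dots,V_r$ is a product $B_0V'_1B_1\cdots V'_rB_r$. Here the $V'_i$ are the $V_i$ in some order, each possibly transposed, and the coefficients $B_i$ are complex matrices. The cost of the word is $\prod_i\|B_i\|$.

For a multilinear map $T$, let $[T]$ be the infimum of the total cost of words summing to $T$. This is a norm, and it is submultiplicative under products and substitution. For a matrix function $\Phi$, put $[\Phi]_r=\sup[\partial^r\Phi]$, with the supremum over all base points. For $r=0$ this is $\sup\|\Phi\|$. We only use $r\le7$.

For symmetric $Z$, Duhamel's formula writes the $r$th derivative of $Z\mapsto e^{\mathrm itZ}$ as $(\mathrm it)^r$ times an average of words with unitary coefficients. This is the usual device for multiple operator integrals (Peller, 2006). Fourier inversion then gives

$$
[\phi_\rho]_r\le C\rho^{1-r}.
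$$

The same bound holds for rectangular $u$, because $\phi_\rho(u)$ is an off-diagonal block of $\phi_\rho\begin{pmatrix}0&u\\u^{\rm T}&0\end{pmatrix}$.

Let $M=(\hat G,\hat R)$. It is an affine function of $x$ plus $(\bar u^{\rm T}\bar u,\ \bar u^{\rm T}a\bar u)$, and the latter has $[\cdot]_r\lesssim\rho^{2-r}$. Therefore

$$
[M]_1\lesssim1,\qquad [M]_r\lesssim\rho^{2-r}\quad(r\ge2),
$$

$$
\|\partial M[V]\|_F\lesssim\|y^{\rm T}V\|_F+\|y^{\rm T}aV\|_F+\rho\|V\|_F. \tag{7}
$$

Write $F=\operatorname{tr}\Psi(M)$, where $\Psi$ is $k\times k$ and is obtained by padding the blocks in the definition of $F$ with zeros. Since $\|G_j\|\le2\rho\le1/2$, the three factors in that definition have $[\cdot]_r\lesssim\rho^{1-r}$, $\rho^{1-r}$ and $\rho^{-r}$ as functions of $M$. Hence $[\Psi]_r\lesssim\rho^{2-r}$.

In the chain rule for $\partial^rF$, a term in which $M$ is differentiated to orders $r_1,\dots,r_b$ has cost

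$$
\lesssim\rho^{2-b}\prod_{i:r_i\ge2}\rho^{2-r_i}=\rho^{\,2-r+\#\{i:\,r_i\ge2\}}. \tag{8}
$$

The term with all $r_i=1$ is the *leading term*, with cost $\lesssim\rho^{2-r}$. All other terms have cost $\lesssim\rho^{3-r}$. In the trace of a word from the leading term, the coefficient between any two cyclically consecutive letters has a $k\times k$ factor, so its rank is at most $k$.

The trace of a two-letter word is at most its cost times $\|V_1\|_F\|V_2\|_F$. Thus, at every real matrix $x$,

$$
\|\nabla F\|\lesssim\rho,\qquad |\partial^2F[V,V]|\lesssim\|\partial M[V]\|_F^2+\rho\|V\|_F^2\lesssim\|V\|_F^2. \tag{9}
$$

Applying (6) to each column of $V$ in (7) improves this to

$$
|\partial^2F[V,V]|\lesssim\rho\|V\|_F^2\qquad\text{if $V$ has sparse support.} \tag{10}
$$

**Step 3: from derivatives to flips.** For $\alpha=(i,j)$, let $e_\alpha=e_ie_j^{\rm T}$.

**Lemma 1.** *Let $r\ge3$ and $\|B_i\|\le1$, and put*

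$$
T_{\alpha\beta}=n^{1-r/2}\operatorname{tr}(V_1B_1\cdots V_rB_r).
$$

*Each $V_i$ is one of $e_\alpha,e_\alpha^{\rm T},e_\beta,e_\beta^{\rm T}$, in a fixed pattern that uses both sites. Let $k\le m\le n$. Suppose that $S$ has at most $m$ sites in each column, or that all $B_i$ have rank at most $m$. Then $\|T_{SS}\|\le n^{-1/2}$ for $r\ge5$, and $\|T_{SS}\|\le n^{-1/2}+(m/n)^{r/2-1}$ for $r=3,4$.*

*Proof.* The trace is a product of one entry from each $B_i$. At least two of these factors involve both sites; choose two.

Every other factor is a Schur multiplier of norm at most one. Indeed, it either depends on a single site, or is an inner product $\langle p_\alpha,p'_\beta\rangle$ of vectors of norm at most one. The two chosen factors form a matrix $\{(B\otimes B')_{f(\alpha),g(\beta)}\}$, where $f$ and $g$ send $(i,j)$ to one of $(i,j),(j,i),(i,i),(j,j)$. These maps are at most $n$-to-one, so this matrix has norm at most $n$. This settles $r\ge5$.

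Suppose both cyclic neighbors of some letter belong to the other site. Choosing the two factors adjacent to that letter makes $f$ or $g$ injective, so the norm is at most $\sqrt n$. This settles $r=4$, except for the cyclic pattern $\alpha\alpha\beta\beta$.

The remaining cyclic patterns are $\alpha\alpha\beta$, $\alpha\beta\beta$ and $\alpha\alpha\beta\beta$. Test against unit vectors supported on $S$, and apply Cauchy–Schwarz to the $\alpha$-block and the $\beta$-block in Frobenius norm. A single letter contributes one. A double letter has one of the forms

$$
e_\alpha Be_\alpha=B_{ji}e_\alpha,\qquad e_\alpha Be_\alpha^{\rm T}=B_{jj}e_ie_i^{\rm T},\qquad e_\alpha^{\rm T}Be_\alpha=B_{ii}e_je_j^{\rm T},
$$

up to transposition. These contribute at most $1$, $\sqrt k$ and $\max_j(\sum_{i:(i,j)\in S}|B_{ii}|^2)^{1/2}$, respectively. Each is at most $\sqrt m$ under either hypothesis. ∎

Fix any sign matrix $X$. For $\alpha\ne\beta$ put

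$$
J_{\alpha\beta}=H(X^{\alpha\beta})-H(X^\alpha)-H(X^\beta)+H(X),
$$

where $X^{\alpha\beta}$ has both sites flipped, and put $J_{\alpha\alpha}=0$. We claim that

$$
\|J\|\lesssim\rho^{-1},\qquad \|J_{SS}\|\lesssim\rho^{1/2}\quad\text{for every sparse }S. \tag{11}
$$

Deleting the diagonal of a matrix at most doubles its norm, so we may use any convenient diagonal. The quadratic part of $H$ contributes $4\lambda_jX_{ij}X_{i'j}a_{ii'}$ within column $j$, and zero between columns. By (6) and $\|a\|\le3\theta$, it satisfies (11).

A flip changes $x$ by $h_\alpha=-2X_\alpha e_\alpha/\sqrt n$. By Taylor's theorem, $nF$ contributes

$$
\sum_{\substack{p,p'\ge1\\ p+p'\le6}}\frac n{p!\,p'!}\,\partial^{p+p'}F[h_\alpha^{\otimes p},h_\beta^{\otimes p'}]+O(n^{-5/2}).
$$

The remainders form a matrix of norm $O(nk\cdot n^{-5/2})=o(1)$. The term of order two is covered by (9) and (10). The terms of orders five and six have norm $o(1)$ by Lemma 1.

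For orders $r=3,4$, we combine Lemma 1 with (8), omitting $o(1)$ terms.

- For the leading term, take $m=k$. Its norm is $\lesssim\rho^{2-r}(k/n)^{r/2-1}\le\rho$.
- For the other terms on a sparse set, take $m=\delta n$. Their norm is $\lesssim\rho^{3-r}\delta^{r/2-1}\le\rho^{1/2}$.
- For the other terms on all sites, take $m=n$. Their norm is $\lesssim\rho^{-1}$.

This proves (11).

Now put $K_{\alpha\beta}=e^{J_{\alpha\beta}}-1$. Any two sites form a sparse set, so $|J_{\alpha\beta}|\le1$ and $|K_{\alpha\beta}-J_{\alpha\beta}|\le J_{\alpha\beta}^2$. The row sums of $(J_{\alpha\beta}^2)_{\alpha,\beta\in S}$ are at most $\|J_{SS}\|^2$. It follows that

$$
\|K\|\le\rho^{-3},\qquad \|K_{SS}\|\le1/4\quad\text{for every sparse }S. \tag{12}
$$

**Step 4: most birth rates are small.** Call a site *vacant* if $X_\alpha=X^0_\alpha$. We claim that, for every $X$, the set

$$
S(X)=\{\alpha\text{ vacant}:\ r_\alpha(X)>e^{-\theta^2/2}\}
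$$

is sparse. For a vacant site $\alpha=(i,j)$,

$$
\log r_\alpha=-2\lambda_jX_{ij}(aX)_{ij}+2\lambda_ja_{ii}+n\{F(x+h_\alpha)-F(x)\}-\{\psi(t_j+1)-\psi(t_j)\}. \tag{13}
$$

The second term has absolute value at most one, by (6). By (10), the third is within one of $-2\sqrt n\,X_\alpha(\nabla F)_\alpha$. By (9), the latter exceeds one in absolute value at $\lesssim\rho^2n$ sites per column. Outside these sites, the two middle terms total at most three in absolute value.

If $t_j\le2s$, column $j$ differs from the truth in at most $5\eta^2n$ entries. By (5), column $j$ of $aX$ then equals that of $X^*\Lambda+Ex^*$, up to a vector of norm $\lesssim\eta\sqrt n$. So $X_{ij}(aX)_{ij}\ge\theta/2$ outside $\lesssim\eta^2n$ sites, and there the first term is at most $-\theta^2$. The last term is never positive.

If $t_j>2s$, the last term is at most $-2/\eta$. Since $\|a\|\le3\theta$, the first term exceeds $1/\eta$ at only $\lesssim\eta^2n$ sites.

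In both cases, $\log r_\alpha\le3-\theta^2$ outside $\lesssim\rho^2n$ sites of the column. This number is at most $\delta n$, which proves the claim.

**Step 5: the spectral gap.** Extend $r_\alpha$ by zero on non-vacant sites. For vacant $\alpha$ and $\beta$, put $r_{\alpha\beta}=r_\alpha(X)r_\beta(X^\alpha)$. This is symmetric and vanishes on the diagonal. Let $f_\alpha$ and $f_{\alpha\beta}$ be the first and second differences of $f$. Sums below run over vacant sites.

The Dirichlet form of the chain in Section 3 is $\mathcal E(f)=\mathbb E_\nu\sum r_\alpha f_\alpha^2$. By reversibility, it is half the right side of (4). Write the generator applied to $f$ as $b-d$, where $b=\sum r_\alpha f_\alpha$ comes from births and $-d$ from deaths. Reversibility gives

$$
\mathbb E_\nu d^2=\mathcal E(f)+\mathbb E_\nu\sum r_{\alpha\beta}(f_\alpha+f_{\alpha\beta})(f_\beta+f_{\alpha\beta}),\qquad
\mathbb E_\nu bd=\mathbb E_\nu\sum r_{\alpha\beta}f_\alpha(f_\beta+f_{\alpha\beta}).
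$$

Therefore

$$
\mathbb E_\nu(b-d)^2=\mathcal E(f)+\mathbb E_\nu\sum r_{\alpha\beta}f_{\alpha\beta}^2-\mathbb E_\nu\, v^{\rm T}Lv, \tag{14}
$$

where $v_\alpha=r_\alpha f_\alpha$ and $L_{\alpha\beta}=r_{\alpha\beta}/(r_\alpha r_\beta)-1$.

Between different columns, $L$ agrees with $K$. Let $\kappa_j=\psi(t_j+2)-2\psi(t_j+1)+\psi(t_j)$, which is nonnegative and $O(1/n)$. The block of $L$ for column $j$ is the corresponding block of

$$
e^{-\kappa_j}(K-I)-(1-e^{-\kappa_j})\mathbf 1\mathbf 1^{\rm T}.
$$

Hence $v^{\rm T}Lv\le v^{\rm T}Kv-\|v\|^2/2$ for large $n$. Splitting $v$ along $S=S(X)$ and using (12),

$$
v^{\rm T}Kv\le\tfrac14\|v_S\|^2+2\rho^{-3}\|v_S\|\|v_{S^c}\|+\rho^{-3}\|v_{S^c}\|^2\le\tfrac12\|v_S\|^2+5\rho^{-6}\|v_{S^c}\|^2.
$$

Since $\rho^{-1}$ is a fixed power of $\theta$, for $\theta\ge\theta_0$ we obtain

$$
v^{\rm T}Lv\le5\rho^{-6}e^{-\theta^2/2}\sum r_\alpha f_\alpha^2\le\tfrac12\sum r_\alpha f_\alpha^2.
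$$

So (14) is at least $\mathcal E(f)/2$. The chain is irreducible, and applying this bound to its eigenfunctions shows that its spectral gap is at least $1/2$. This proves (i).

**Step 6: removing the truncation.** Consider the data-dependent set

$$
\mathcal T=\{X:\ \|u\|\le\eta,\ \ \|x^{\rm T}x-I\|\le\rho/2,\ \ \|x^{\rm T}ax-\Lambda\|\le\rho/2\},
$$

and let $\gamma=1-\pi(\bigcup_{h\in\mathcal H}\mathcal Th)$. On $\Omega$ the truth lies in this union, by Step 1. Since $\pi$ is the conditional law of the truth, $\mathbb E\gamma\le\varepsilon+e^{-cn}$.

Work on $\Omega$, and let $\mathcal T_1,\mathcal T_2$ be the matrices within one and two flips of $\mathcal T$. A flip changes each of the three norms by $O(n^{-1/2})$, and $t_j\le\eta^2n$ on $\mathcal T$. So the penalty vanishes on $\mathcal T_2$, and by (3), $\nu$ is proportional to $\pi$ there.

The sets $\mathcal T_2h$ are disjoint, since $\|x-xh\|\ge1/2>3\eta$ for $X\in\mathcal T_2$ and $h\ne I$. Consequently, if $\gamma\le1/2$,

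$$
\nu(\mathcal T_2\setminus\mathcal T)\le\frac{\pi(\mathcal T_2\setminus\mathcal T)}{\pi(\mathcal T)}\le\frac\gamma{1-\gamma}\le2\gamma.
$$

It remains to exclude mass of $\nu$ far from $\mathcal T$. Apply (4) to the indicator of $\mathcal T_1$. Every flip leaving $\mathcal T_1$ has both endpoints in $\mathcal T_2\setminus\mathcal T$, so

$$
\nu(\mathcal T_1)\nu(\mathcal T_1^c)\le2nk\,\nu(\mathcal T_2\setminus\mathcal T)\le4nk\gamma\,\nu(\mathcal T).
$$

Thus $\nu(\mathcal T^c)\le(4nk+2)\gamma$, and

$$
d_{\rm TV}(\bar\nu,\pi)\le\nu(\mathcal T^c)+\gamma\le7nk\gamma.
$$

The final bound is trivial when $\gamma>1/2$. Taking expectations and adding $\Pr(\Omega^c)$ proves (ii).

**Step 7: variability.** If $nk\varepsilon\to0$, Step 6 shows that $\nu(\mathcal T^c)\to0$ in probability. Two matrices in $\mathcal T$ differ in at most $2\eta^2n$ entries per column, which gives the upper bound on the mean. The variance bound follows from the Efron–Stein inequality over the two draws, with (4) applied to each.

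For $X\in\mathcal T$, the log-odds of flipping any site is given by (13) without its last term. Each column of $aX$ has norm at most $3\theta\sqrt n$. So, by Step 4, the log-odds is at most $C\theta^2$ in absolute value on at least half of each column. At those sites, the conditional variance and entropy of the entry, given all other entries, are at least $e^{-C\theta^2}$. Marginal variances dominate expected conditional variances, and the joint entropy dominates the sum of these conditional entropies. This proves (iii). ∎

### Proof of Theorem 2

Put $t=nk/\eta$. The expected number of deaths is at most $nkt$, and births outnumber deaths by at most $nk$. This bounds the number of flips.

On $\Omega$, we have $|F|\le k[\Psi]_0$, so $|H|\lesssim nk$. The penalty is nonnegative and vanishes at $X^0$. Hence $\log\{1/\nu(X^0)\}\lesssim nk$, which is at most $t/2$. By the spectral gap, the law at time $t$ is within total variation distance

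$$
e^{-t/2}\nu(X^0)^{-1/2}\le e^{-t/4}
$$

of $\nu$. Randomizing by $\mathcal H$ does not increase this distance. Adding $\Pr(\Omega^c)$ and the bound of Theorem 1(ii) completes the proof. ∎

### Proof of Theorem 3

All bounds below hold except with probability smaller than any power of $n$. A uniform sign matrix has rank $k$ with probability $1-e^{-cn}$, so we may treat the entries of $X$ as independent.

*The eigenvectors.* Complete $Q$ uniformly at random to an orthogonal matrix $O=(Q,Q_\perp)$. Then

$$
O^{\rm T}AO=\operatorname{diag}(D,0)+W,\qquad D=\operatorname{diag}\{d_j\}=\sqrt n\Lambda,
$$

where $W$ has the law of $E$ and is independent of $(X,O)$. Write $\hat U=O\binom B{B'}$, with $B$ of size $k\times k$. Since $\|W\|\le3\sqrt n$, the leading $k$ eigenvalues lie in $\sqrt n\,[\theta-3,2\theta+3]$. The lower block of the eigenvalue equation then gives $\|B'\|\le4/\theta$.

For $z$ in this interval, put $\sigma(z)=\operatorname{tr}(z-W_{22})^{-1}$ and

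$$
V(z)=W_{11}+W_{12}(z-W_{22})^{-1}W_{21}-\sigma(z)I.
$$

The resolvent has Frobenius norm at most one, and $V$ is $C$-Lipschitz in $z$. The Hanson–Wright inequality on a grid shows that all entries of $V(z)$ are at most $\log^2n$ in absolute value, uniformly in $z$.

A column $b$ of $B$ with eigenvalue $z$ satisfies $\{D+V(z)\}b=\omega b$, where $\omega=z-\sigma(z)$. Let $d_j$ be the loading nearest to $\omega$. For $l\ne j$,

$$
|b_l|\le\frac{\|b\|_1\log^2n}{|d_l-\omega|}\le\frac{2\|b\|_1}{|l-j|\log^2n}.
$$

Summing over $l$ gives $\|b\|_1\le2$ and $\sum_{l\ne j}|b_l|=o(1)$. As $\|b\|^2\ge1-16/\theta^2$, we get $|b_j|\ge0.9$.

Different columns have different indices $j$, because the rows of $B$ have norm at most one. Since $\omega$ increases with $z$, the $j$th column has index $j$. As $\tau$ is odd, we may choose the eigenvector signs so that $B_{jj}\ge0.9$. The displayed bound shows that the off-diagonal part of $B$ has absolute row and column sums $o(1)$.

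*Independent rows.* Condition on $W$, and let $\Sigma=(B'^{\rm T}B')^{1/2}$. Let $X^+$ be $X$ followed by $k$ independent standard Gaussian columns, and let $Q^+$ be its Cholesky whitening. Jointly with $X$, the matrix $\hat U$ has the law of $Q^+\binom B\Sigma$.

The gap condition implies $k=O(\sqrt n/\log^4n)$, so

$$
\|X^{+\rm T}X^+/n-I\|_F\le Ck\log n/\sqrt n=o(1).
$$

Near the identity, $\|\mathcal L(I+Z)-I\|_F\le2\|Z\|_F$. Indeed, $\mathcal L(I+Z)-I$ is the fixed point of the contraction that sends $N$ to the lower triangle of $Z-NN^{\rm T}$, with the diagonal halved. Hence $\|\sqrt nQ^+-X^+\|_F=o(\sqrt n)$.

Since $\tau$ is Lipschitz, $\tilde X-X$ is within $o(\sqrt n)$ of a matrix with independent rows distributed as

$$
\zeta=\tau(B^{\rm T}\xi+\Sigma g)-\xi.
$$

Here $\xi$ is a uniform sign vector and $g$ is standard Gaussian. By symmetry, $\mathbb E\zeta=0$.

*The rounding error.* Let $\chi_j$ indicate the event $|(\Sigma g)_j|>1/4$, so that $\mathbb E\chi_j\le2e^{-\theta^2/512}$. When $\chi_j=0$, we have $\zeta_j=0$ and $\nabla_g\zeta_j=0$ for every $\xi$.

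Fix a unit vector $v$. Flipping $\xi_l$ changes $v^{\rm T}\zeta$ by at most

$$
4|v_l|\chi_l+4\sum_{j\ne l}|B_{lj}||v_j|,
$$

and $\|\nabla_gv^{\rm T}\zeta\|^2\le4\sum_jv_j^2\chi_j$. The Efron–Stein and Gaussian Poincaré inequalities give

$$
\|\mathbb E\zeta\zeta^{\rm T}\|\le Ce^{-\theta^2/512}+o(1)\le\eta^2/100.
$$

Since $\|\zeta\|^2\le4k$, the matrix Chernoff inequality (Tropp, 2012) bounds the norm of the matrix of rows by $\eta\sqrt n/2$, except with probability $ke^{-cn/k}$. So $\tilde X$ is a pilot with the stated failure probability, and Theorem 2 applies. ∎

### Proof of Theorem 4

Given $X$, the matrix $Z=Y-(1-2q)X$ has independent centered entries, bounded by two and of variance at most $4q$. For such a matrix,

$$
\Pr(\|Z\|>C\sqrt{qn}+t)\le2ne^{-t^2/C}
$$

(Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13, applied to the symmetric dilation). Since $q\le\eta^3$, it follows that $\|Y-X\|\le\eta\sqrt n$ with probability $1-e^{-cn}$.

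Here $X^0=Y$, and observing $Y$ multiplies the posterior (2) by $\{q/(1-q)\}^{\sum_jt_j}$. Multiply $\nu$ by the same factor. This decreases every birth rate, leaves the matrix $L$ in (14) unchanged, and increases $\nu(X^0)$. Steps 1–6 and the proof of Theorem 2 therefore apply, with $\mathcal H$ replaced by the trivial group. ∎

## References

Bandeira, A. S., A. El Alaoui, and A. Rödder (2026). Mixing of Glauber dynamics on high overlap Gibbs measures. Preprint. (Cited from memory; not used in the proofs.)

Bandeira, A. S. and R. van Handel (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability* 44, 2479–2506.

Barbier, J., F. Camilli, J. Ko, and K. Okajima (2024). On the phase diagram of extensive-rank symmetric matrix denoising beyond rotational invariance. arXiv:2411.01974.

Boudou, A.-S., P. Caputo, P. Dai Pra, and G. Posta (2006). Spectral gap estimates for interacting particle systems via a Bochner-type identity. *Journal of Functional Analysis* 232, 222–258.

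Chipman, H. A., E. I. George, and R. E. McCulloch (1998). Bayesian CART model search. *Journal of the American Statistical Association* 93, 935–948.

Davidson, K. R. and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Volume I. North-Holland.

Kondratiev, Y., T. Kuna, and N. Ohlerich (2013). Spectral gap for Glauber type dynamics for a special class of potentials. *Electronic Journal of Probability* 18.

Montanari, A. and Y. Wu (2023). Posterior sampling from the spiked models via diffusion processes. arXiv:2304.11449.

Nickl, R. and S. Wang (2024). On polynomial-time computation of high-dimensional posterior measures by Langevin-type algorithms. *Journal of the European Mathematical Society* 26, 1031–1112.

Peller, V. V. (2006). Multiple operator integrals and higher operator derivatives. *Journal of Functional Analysis* 233, 515–544.

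Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12, 389–434.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Xu, M. and L. L. Duan (2020). Bayesian multi-scale modeling of factor matrix without using partition tree. arXiv:2002.09606.

Zhuo, B. and C. Gao (2021). Mixing time of Metropolis–Hastings for Bayesian community detection. *Journal of Machine Learning Research* 22(10), 1–89.
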